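\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Vsf}{\mathsf{V}}
\newcommand{\Wsf}{\mathsf{W}}

\begin{document}

\title{A short proof of convergence to the limit loss\\
in two-layer network compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amani, Bombari, Mondelli, Pukdee and Rini proved that the loss of compressing a random two-layer ReLU network, with $N$ neurons and Gaussian inputs of dimension $d$, is uniformly close to an explicit \emph{limit loss}, with an error of order $1/d+1/\sqrt N$. Their argument expands the correlation between neurons in a power series and applies three concentration results, one of them from random matrix theory. We give a short proof that uses none of these tools. We view the target network as an average of $N$ bounded vectors in $L^2$, so that uniformity over the compressed network is just the Cauchy--Schwarz inequality. What is left is one convexity inequality and one trigonometric integral, both worked out in full. The resulting bound has explicit constants and a smaller failure probability, and it needs only the first two moments of the unit-norm weights.
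\end{abstract}

\section{Introduction}

Fitting a narrow network to a wide one is a non-convex problem whose objective involves every weight of the wide network. Amani \emph{et al.}~\cite{amani} showed that, for two-layer networks with i.i.d.\ sub-Gaussian weights and Gaussian inputs, most of this information is irrelevant. When the width and the input dimension are large, \emph{every} candidate neuron has nearly the same correlation with the target. As a result, the loss can be replaced by a limit loss whose minimizers are deterministic.

The difficulty lies in the word ``every''. The compressed weights are chosen after seeing the target, so the estimate has to hold simultaneously over a high-dimensional sphere, and with no loss in the dimension. This note is about the following question:
\begin{quote}
\emph{How much high-dimensional probability is needed to obtain this uniform estimate?}
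\end{quote}

\noindent{\bf Main contributions.}
We prove the main result of \cite{amani}, their Theorem~1, from first principles. The original proof splits the power series of the correlation into three parts. The constant term is handled by Hoeffding's inequality \cite{hoeffding}, the linear term by a tail bound for norms of sub-Gaussian vectors \cite{jin}, and the remainder by an operator norm bound for sample covariance matrices \cite{vershynin}. The last of these rests in turn on a covering argument and on Bernstein's inequality.

We reverse the order of the two operations: we first pass to the mean, and only then expand. More precisely, \emph{(i)} the target network is within $O(1/\sqrt N)$ of its mean in $L^2$, and this single event controls all candidate neurons at once; and \emph{(ii)} the correlation of a neuron with the mean network is deterministic, and a first-order expansion identifies it up to $O(1/d)$. No power series, random matrix, covering or union bound appears, and no concentration inequality is taken on trust. The statement we obtain, Theorem~\ref{thm:main}, is slightly stronger than the original one.

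\noindent{\bf Related work.}
We know of no proof of this theorem other than that of \cite{amani}. Later work on narrow students \cite{simsek} and on the compression of wide networks \cite{elcheairi,wang} addresses different models.

Our ingredients are classical, and the contribution is the observation that they suffice. Regarding a network as a sample mean in a Hilbert space goes back to Maurey's argument \cite{pisier} and to Barron \cite{barron}. Closest to step \emph{(i)} are the analysis of random features by Rahimi and Recht \cite{rahimi} and the theory of kernel mean embeddings \cite{smola,gretton}, where a supremum over test functions is likewise reduced to one norm. In that literature, the tail bound usually comes from McDiarmid's inequality. We use instead a special case of an inequality of Pinelis \cite[Theorem~3.5]{pinelis}; see also \cite{kallenberg}. Our derivation of it takes the hyperbolic cosine from \cite{pinelis}, and applies Hoeffding's convexity step \cite{hoeffding} to the squared norm. Formula \eqref{eq:arccos} below is the arc-cosine kernel of Cho and Saul \cite{cho}, which \cite{amani} also uses.

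\noindent{\bf Notation.}
We write $[n]=\{1,\dots,n\}$, and $\Sph$ for the unit sphere of $\mathbb R^d$. With $\Xv$ a standard Gaussian vector in $\mathbb R^d$, $\Hc$ is the $L^2$ space with inner product $\langle f,h\rangle=\E[f(\Xv)h(\Xv)]$ and norm $\|\cdot\|$. The mean of a bounded random element $Y$ of $\Hc$ is defined by $\langle h,\E Y\rangle=\E\langle h,Y\rangle$ for all $h\in\Hc$, and it satisfies $\|\E Y\|\le\E\|Y\|$. For a real random variable $z$, we set $\|z\|_{\psi_2}=\inf\{\tau>0:\E e^{z^2/\tau^2}\le2\}$. For a random vector $\wv$, we set $\|\wv\|_{\psi_2}=\sup_{\vv\in\Sph}\|\vv^\intercal\wv\|_{\psi_2}$.

\section{Problem formulation}

We recall the model of \cite{amani}, written in terms of $\Hc$. Let $\sigma(z)=\max(z,0)$. The neuron with weight $\vv\in\Sph$ is the function $\phi_\vv(\xv)=\sigma(\vv^\intercal\xv)$. Since $\vv^\intercal\Xv$ is symmetric with unit variance,
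\begin{equation}\label{eq:norm}
\|\phi_\vv\|=1/\sqrt2 .
\end{equation}
The \emph{target} network $\Wsf$ and the \emph{compressed} network $\Vsf$ compute
\[
f_\Wsf=\frac1N\sum_{n\in[N]}a_n\phi_{\wv_n},\qquad
f_\Vsf=\frac1M\sum_{m\in[M]}b_m\phi_{\vv_m},
\]
where $\wv_n,\vv_m\in\Sph$ and $a_n,b_m\in\mathbb R$. The Gaussian input is built into $\Hc$. The other hypotheses of \cite{amani} are as follows.

\smallskip
\noindent\underline{Assumption (A-$\wv$):} the vectors $\wv_n\in\Sph$ are i.i.d., with $\E\wv_n=\mathbf 0$ and $\|\wv_n\|_{\psi_2}\le\sigma_W/\sqrt d$.

\noindent\underline{Assumption (A-$\av$):} the $a_n$ are i.i.d.\ and independent of the weights, with $|a_n|\le A$ and $\E a_n=\mu_a\ne0$.

\noindent\underline{Assumption (A-$\bv$):} $|b_m|\le B$ for all $m\in[M]$.
\smallskip

The correlation of a neuron with the target is
\[
s(\vv)=\langle\phi_\vv,f_\Wsf\rangle ,
\]
so the vector $\mathbf s$ of \cite{amani} has entries $s(\vv_m)$. The population loss $L(\Vsf,\Wsf)=\|f_\Wsf-f_\Vsf\|^2$ and the \emph{limit loss} $\tilde L(\Vsf,\Wsf)$ are
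\begin{align}
L&=\|f_\Wsf\|^2-\frac2M\sum_{m\in[M]}b_m\,s(\vv_m)+\|f_\Vsf\|^2,\label{eq:loss}\\
\tilde L&=\|f_\Wsf\|^2-\frac2M\sum_{m\in[M]}b_m\,\frac{\mu_a}{2\pi}+\|f_\Vsf\|^2.\label{eq:limit}
\end{align}
These are Eqs.~(5) and (10) of \cite{amani}, where the two squared norms are written with Gram matrices. The task is therefore to show that $s(\vv)$ is close to $\mu_a/(2\pi)$ on the whole sphere.

\section{Correlation between two neurons}

Besides \eqref{eq:norm}, we need a single fact about the activation: the correlation of two neurons is an affine function of the inner product of their weights, up to a quadratic error.

\begin{lemma}[Linearizing the correlation]\label{lem:kernel}
Let $\uv,\vv\in\Sph$ and $\alpha=\uv^\intercal\vv$. Then,
\[
\Big|\langle\phi_\uv,\phi_\vv\rangle-\frac1{2\pi}-\frac\alpha4\Big|\le\frac{\alpha^2}8 .
\]
\end{lemma}

\begin{proof}
Write $\alpha=\cos\theta$ with $\theta\in[0,\pi]$. Let $(R,\omega)$ be the polar coordinates of a standard Gaussian vector in the plane. They are independent, $\E R^2=2$, and $\omega$ is uniform on $[0,2\pi)$. The centered Gaussian pairs $(\uv^\intercal\Xv,\vv^\intercal\Xv)$ and $(R\sin\omega,R\sin(\omega-\theta))$ have the same covariance, hence the same law. Both sines are positive exactly when $\theta<\omega<\pi$, so
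\begin{equation}\label{eq:arccos}
\begin{split}
\langle\phi_\uv,\phi_\vv\rangle&=\frac1\pi\int_\theta^\pi\sin\omega\,\sin(\omega-\theta)\,{\rm d}\omega\\
&=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi}=:g(\alpha).
\end{split}
\end{equation}
Thus $g(0)=1/(2\pi)$ and, for $|\alpha|<1$,
\[
g'(\alpha)=\frac{\pi-\theta}{2\pi}=\frac14+\frac{\arcsin\alpha}{2\pi}.
\]
As $|\arcsin\alpha|\le\pi|\alpha|/2$, we get $|g'(\alpha)-1/4|\le|\alpha|/4$. Integrating from $0$ to $\alpha$ proves the claim.
\end{proof}

\section{Convergence to the limit loss}

The only probabilistic input is that a sum of independent, centered vectors in the unit ball of $\Hc$ obeys the usual exponential bound for a sum of random signs. The idea is to compare each summand with a step of $\pm1$ in the radial direction.

\begin{lemma}[Controlling a sum of bounded vectors]\label{lem:sum}
Let $Y_1,\dots,Y_N$ be independent random elements of $\Hc$ with $\E Y_n=0$ and $\|Y_n\|\le1$. Then, for every $t>0$,
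\[
\Prob\big[\|Y_1+\dots+Y_N\|\ge t\sqrt N\big]\le2e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=t/\sqrt N$. Fix $h\in\Hc$, and put $r=\|h\|$ and $U=\langle h,Y_n\rangle/r$ (with $U=0$ if $r=0$). Then $|U|\le1$, $\E U=0$, and
\begin{align*}
\|h+Y_n\|^2&\le r^2+2rU+1\\
&=\frac{1+U}2\,(r+1)^2+\frac{1-U}2\,(r-1)^2 .
\end{align*}
The function $z\mapsto\cosh(\lambda\sqrt z)$ is increasing and convex on $[0,\infty)$, since its Taylor coefficients $\lambda^{2k}/(2k)!$ are positive. Applying it to both sides and taking expectations gives
\begin{align*}
\E\cosh(\lambda\|h+Y_n\|)&\le\frac{\cosh(\lambda r+\lambda)+\cosh(\lambda r-\lambda)}2\\
&=\cosh(\lambda\|h\|)\cosh\lambda .
\end{align*}
Let $S_n=Y_1+\dots+Y_n$ and $S_0=0$. By independence, we may condition on $S_{n-1}$ and take $h=S_{n-1}$. Induction on $n$ yields
\[
\E\cosh(\lambda\|S_N\|)\le(\cosh\lambda)^N\le e^{N\lambda^2/2}=e^{t^2/2}.
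\]
If $\|S_N\|\ge t\sqrt N$, then $\cosh(\lambda\|S_N\|)\ge e^{t^2}/2$, so Markov's inequality completes the proof.
\end{proof}

The theorem follows by applying Lemma~\ref{lem:sum} to the fluctuation of the target network, and Lemma~\ref{lem:kernel} to its mean.

\begin{theorem}[Uniform approximation by the limit loss]\label{thm:main}
Assume (A-$\wv$) and (A-$\av$). Let $t>0$ and
\[
\varepsilon=A\Big(\frac{\sigma_W^2}{8d}+\frac t{\sqrt N}\Big).
\]
With probability at least $1-2e^{-t^2/2}$,
\begin{equation}\label{eq:main}
\sup_{\vv\in\Sph}\Big|s(\vv)-\frac{\mu_a}{2\pi}\Big|\le\varepsilon .
\end{equation}
On the same event, every network $\Vsf$ that satisfies (A-$\bv$), of any width $M$, obeys
\begin{equation}\label{eq:mainloss}
|L(\Vsf,\Wsf)-\tilde L(\Vsf,\Wsf)|\le2B\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Let $\bar f=\E[a_1\phi_{\wv_1}]\in\Hc$ be the mean network, so that
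\[
s(\vv)=\langle\phi_\vv,f_\Wsf-\bar f\rangle+\langle\phi_\vv,\bar f\rangle .
\]

\emph{The fluctuation.} By \eqref{eq:norm}, both $a_n\phi_{\wv_n}$ and $\bar f$ have norm at most $A/\sqrt2$. Hence Lemma~\ref{lem:sum} applies to $Y_n=(a_n\phi_{\wv_n}-\bar f)/(\sqrt2A)$. It shows that $\|f_\Wsf-\bar f\|\le\sqrt2At/\sqrt N$ with probability at least $1-2e^{-t^2/2}$. On this event, Cauchy--Schwarz and \eqref{eq:norm} give
\begin{equation}\label{eq:fluct}
|\langle\phi_\vv,f_\Wsf-\bar f\rangle|\le\frac{At}{\sqrt N}\qquad\text{for all }\vv\in\Sph .
\end{equation}

\emph{The mean.} Fix $\vv\in\Sph$ and let $\alpha=\vv^\intercal\wv_1$. For every $\tau>\sigma_W/\sqrt d$, assumption (A-$\wv$) gives $1+\E\alpha^2/\tau^2\le\E e^{\alpha^2/\tau^2}\le2$. Since $\wv_1$ is also centered,
\begin{equation}\label{eq:moments}
\E\alpha=0,\qquad\E\alpha^2\le\sigma_W^2/d .
\end{equation}
By independence, $\langle\phi_\vv,\bar f\rangle=\mu_a\E\langle\phi_\vv,\phi_{\wv_1}\rangle$. Taking expectations in Lemma~\ref{lem:kernel} and using \eqref{eq:moments}, we obtain
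\begin{equation}\label{eq:mean}
\Big|\langle\phi_\vv,\bar f\rangle-\frac{\mu_a}{2\pi}\Big|\le|\mu_a|\,\frac{\E\alpha^2}8\le\frac{A\sigma_W^2}{8d}.
\end{equation}

Adding \eqref{eq:fluct} and \eqref{eq:mean} proves \eqref{eq:main}. Finally, by \eqref{eq:loss} and \eqref{eq:limit},
\[
|L-\tilde L|\le\frac2M\sum_{m\in[M]}|b_m|\,\Big|s(\vv_m)-\frac{\mu_a}{2\pi}\Big|\le2B\varepsilon .\qedhere
\]
\end{proof}

Let us check that this contains \cite[Theorem~1]{amani}. That result bounds the left-hand sides of \eqref{eq:main} and \eqref{eq:mainloss}, uniformly over the weights $\vv_m$, by $\mathsf{err}$ and $BM\,\mathsf{err}$ respectively. It holds with probability at least $1-4e^{-t^2/16}-2e^{-d}$, and
\[
\mathsf{err}=CA\Big(\frac{\sigma_W^2}d+\frac{t(1+\sigma_W)}{\sqrt N}\Big)
\]
for an unspecified numerical constant $C$. For $C=2$ we have $2\varepsilon\le\mathsf{err}$, and moreover $2e^{-t^2/2}\le4e^{-t^2/16}$. Both bounds therefore follow, for all $N$, $M$, $d$ and $t$.

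In the process, the term $2e^{-d}$ and the factor $1+\sigma_W$ have disappeared. So has the factor $M$, although this owes nothing to our method: it only takes keeping the prefactor $2/M$ in \eqref{eq:loss}. Furthermore, sub-Gaussianity was used only to derive \eqref{eq:moments}. The theorem thus holds for any i.i.d.\ centered unit vectors whose covariance has operator norm at most $\sigma_W^2/d$. For example, weights uniform on the $2d$ signed coordinate vectors qualify with $\sigma_W=1$, whereas their sub-Gaussian norm is at least $1/\sqrt{\log(d+1)}$.

\section{Other activations}

It is remarked in \cite{amani} that the theorem extends to square-integrable activations whose Hermite coefficients of orders $0$, $1$ and $2$ are non-zero. The proof above gives this extension with no condition on the coefficients. For this purpose only, we quote a standard fact \cite[Section~11.2]{odonnell}. Let $Z$ be standard Gaussian, suppose that $0<\kappa:=\E\sigma(Z)^2<\infty$, and let $c_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, so that $c_0=\E\sigma(Z)$. Then $\sum_kc_k^2=\kappa$, and
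\[
\langle\phi_\uv,\phi_\vv\rangle=\sum_{k\ge0}c_k^2\alpha^k,\qquad\alpha=\uv^\intercal\vv .
\]
Since $|\alpha|\le1$, this gives $|\langle\phi_\uv,\phi_\vv\rangle-c_0^2-c_1^2\alpha|\le\kappa\alpha^2$, which replaces Lemma~\ref{lem:kernel}. Likewise, $\|\phi_\vv\|=\sqrt\kappa$ replaces \eqref{eq:norm}. Taking $Y_n=(a_n\phi_{\wv_n}-\bar f)/(2A\sqrt\kappa)$ in the proof of Theorem~\ref{thm:main}, we find that
\[
\sup_{\vv\in\Sph}|s(\vv)-\mu_ac_0^2|\le\kappa A\Big(\frac{\sigma_W^2}d+\frac{2t}{\sqrt N}\Big)
\]
with probability at least $1-2e^{-t^2/2}$. If $c_0^2$ replaces $1/(2\pi)$ in \eqref{eq:limit}, then under (A-$\bv$) the gap $|L-\tilde L|$ is again at most $2B$ times the right-hand side.

\section{Conclusion}

The convergence theorem of \cite{amani} follows from two elementary facts. A wide random network is close to its mean in $L^2$, which accounts for the term $1/\sqrt N$. The correlation between two neurons is affine up to a quadratic error, which accounts for the term $1/d$. Neither fact requires random matrix theory or sub-Gaussian tails. The minimization of the limit loss, which is the subject of the equiangular tight frame conjecture of \cite{amani}, is a separate problem that we have not addressed.

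\end{document}
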